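\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}
\newcommand{\sect}[1]{\bigskip\refstepcounter{section}\textbf{\thesection. #1.}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\bar u}
\newcommand{\bx}{\bar x}
\newcommand{\bpsi}{\overline\psi}
\newcommand{\bW}{\overline W}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\bU}{\overline U}
\newcommand{\Bf}{\mathbf f}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
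\title{\bf The Exceptional Set of the Pointwise Second-Order Necessary Condition for Optimal Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} The pointwise second-order condition that complements Pontryagin's maximum principle is known to hold at almost every time when the control domain is Polish. We determine how badly it can fail at the remaining times, for problems with a free terminal state in $\R^n$, $n\ge2$. The exceptional set is null for every separable metric control domain. If the data are $\alpha$-H\"older in time, the exceptional times at which the optimal control is approximately right-continuous form a set of Hausdorff dimension at most $1-\alpha$. If the data are Lipschitz in time, these times are countable, and the amounts by which the condition fails form a sequence in $\ell^{1+n/2}$. Examples show that the dimension $1-\alpha$ is attained and that every positive sequence in $\ell^{1+n/2}$ occurs.
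\end{quote}

\sect{Introduction} We will study the times at which an optimal control violates the pointwise second-order necessary condition. This condition compares the optimal control value with the other maximizers of the Hamiltonian, and it goes back to Gabasov and Kirillova \cite{GK}. Lou \cite[Theorem 4.3]{Lou} proved it for data measurable in time and for any Polish control domain $U$. For later versions we refer to \cite{CDZ}, \cite{FH} and \cite{ZZ}. Lou's theorem and these later versions hold for almost every time. To our knowledge, no finer estimate of the exceptional set has been given.

Let $V_0(t)\ge0$ be the amount by which the condition fails at time $t$ (see \eqref{V0}). Lou's theorem says that $V_0=0$ a.e. Its proof uses a measurable selection, and Example 1 of \cite{Lou} shows that this step can break down when $U$ is only a separable metric space. That example is not a control problem, so it leaves open whether the theorem itself needs $U$ to be Polish.

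Let us first see that exceptional times occur in very simple problems. Take
\[
U=\{0,1\},\qquad \dot x=u,\quad x(0)=0,\qquad J(u(\cdot))=\int_0^2u(t)\big(3-2t-x(t)\big)\,dt .
\]
Among controls with $\int_0^2u\,dt=m$, the best one is the indicator of $[2-m,2]$, whose cost is $m^2/2-m$. Hence the indicator of $[1,2]$ is optimal. At $t=1$ both control values maximize the Hamiltonian, and $V_0(1)=1$. We are thus led to ask how many such times there can be, and how large the violations can be.

Our answers are as follows. The state space is $\R^n$ with $n\ge2$, and the assumptions are (S1)--(S3) of \cite{Lou}, recalled in Section 2. Let $\cR$ be the set of times at which the optimal control is approximately continuous from the right. For a right-continuous control, $\cR=[0,T)$.

(a) $V_0=0$ a.e.\ for every separable metric space $U$ (Corollary \ref{null}). This cannot be improved for data that are merely continuous in time: any compact null set can be the exceptional set (Example \ref{cont}).

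(b) If the data are $\alpha$-H\"older in time, uniformly in the control, with $0<\alpha\le1$, then
\begin{equation}\label{intro}
\int_{\cR}V_0(t)^{1+n/2}\,d\cH^{1-\alpha}(t)<\infty,
\end{equation}
where $\cH^{s}$ is Hausdorff outer measure (Theorem \ref{holder}). For Lipschitz data this reads $\sum_{t\in\cR}V_0(t)^{1+n/2}<\infty$.

(c) Both exponents in \eqref{intro} are sharp. In the Lipschitz case the description is exact: a positive sequence is the list of violations at times in $\cR$ of some optimal control if and only if it belongs to $\ell^{1+n/2}$ (Theorem \ref{sharp}).

Although time is one-dimensional, the summability exponent depends on the dimension of the state. The construction shows why. About $\kappa^{-1}$ violations of size $\kappa$ can share the same second-order data, and $\R^n$ has room for about $\kappa^{-n/2}$ such groups which do not reinforce one another.

Statements (a) and (b) follow from one necessary condition, Theorem \ref{weak}. It bounds the time during which a violating control value can \emph{nearly} maximize the Hamiltonian. Bounds on the measure of the set where a switching function is small are familiar as hypotheses in bang-bang theory, see \cite{CWW}. Here a weighted bound of this kind is a consequence of optimality. The competition between the growth of the Hamiltonian gap and the second variation is also present in the theory of broken extremals \cite{Os}, for finitely many discontinuities. Our proof follows the evolution of the Moreau envelope \cite{Mo} of an auxiliary value function.

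In Section 2 we state the problem and expand the cost. Section 3 contains the main estimate. We apply it to the exceptional set in Section 4, and the examples are constructed in Section 5.

\sect{Second-Order Expansion of the Cost} Consider the system and the cost functional
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t),u(t)),\quad x(0)=x_0\in\R^n,\qquad
J(u(\cdot))=\int_0^Tf^0(t,x(t),u(t))\,dt,
\end{equation}
where $u(\cdot)$ belongs to the set $\cU_{ad}$ of measurable maps $[0,T]\to U$. We suppose $n\ge2$. A scalar problem is covered by adding a constant coordinate. Write $\Bf=(f^0,f)$ and assume:

(S1) $(U,\rho)$ is a separable metric space.

(S2) $\Bf$ is measurable in $t$ and continuous in $(x,u)$. For some $L>0$ and all values of the arguments, $|\Bf(t,0,u)|\le L$ and $|\Bf(t,x,u)-\Bf(t,\hat x,u)|\le L|x-\hat x|$.

(S3) $\Bf$ is of class $C^2$ in $x$, and $|\Bf_x(t,x,u)-\Bf_x(t,\hat x,u)|\le L|x-\hat x|$.

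As in \cite{Lou}, $f_x$ is the transposed Jacobian matrix. By (S3), $\Bf_x$ is a uniform limit of difference quotients of $\Bf$, so it inherits the measurability and continuity properties of $\Bf$. The Lebesgue measure of a set $E$ is denoted by $|E|$.

Fix $\bu(\cdot)\in\cU_{ad}$, with trajectory $\bx(\cdot)$, and let $H(t,x,u,\psi)=\ip{f(t,x,u),\psi}-f^0(t,x,u)$. We abbreviate $f[t,v]=f(t,\bx(t),v)$ and $H[t,v]=H(t,\bx(t),v,\bpsi(t))$, similarly for derivatives, and we omit $v$ when $v=\bu(t)$. Here $\bpsi$, $\bW$ and $\bPhi$ solve
\begin{equation}\label{adj}
\begin{aligned}
&\dot\bpsi=-H_x[t],&&\bpsi(T)=0,\\
&\dot\bW+f_x[t]\bW+\bW f_x[t]^\top+H_{xx}[t]=0,&&\bW(T)=0,\\
&\dot\bPhi=f_x[t]^\top\bPhi,&&\bPhi(0)=I.
\end{aligned}
\end{equation}
Define
\begin{equation}\label{FG}
\begin{aligned}
h(t,v)&=H[t]-H[t,v],\\
F(t,v)&=\bPhi(t)^\top\big(\bW(t)(f[t]-f[t,v])+H_x[t]-H_x[t,v]\big),\\
G(t,v)&=\bPhi(t)^{-1}(f[t,v]-f[t]).
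\end{aligned}
\end{equation}
These functions are bounded, measurable in $t$ and continuous in $v$. They vanish for $v=\bu(t)$. We put $M=\sup|F|\cdot\sup|G|$.

Let $\bU(t)$ be the set of maximizers of $H[t,\cdot]$ over $U$. The pointwise condition of \cite[Theorem 4.3]{Lou} at time $t$ is equivalent to
\begin{equation}\label{point}
\ip{F(t,v),G(t,v)}\ge0,\qquad\forall\,v\in\bU(t).
\end{equation}
We measure its failure by
\begin{equation}\label{V0}
V(t,v)=\max\{0,-\ip{F(t,v),G(t,v)}\},\qquad V_0(t)=\sup_{v\in\bU(t)}V(t,v),
\end{equation}
with the convention $\sup\emptyset=0$.

The next lemma is a version of the computation in \cite[Section 4]{Lou} with a remainder that is uniform in the control.

\begin{Lemma}\label{expand}
Let {\rm(S1)--(S3)} hold. There is a nondecreasing function $\omega$, with $\omega(\ve)\to0$ as $\ve\to0^+$, such that every $u(\cdot)\in\cU_{ad}$ satisfies
\[
\Big|J(u(\cdot))-J(\bu(\cdot))-\int_0^Th(t,u(t))\,dt-\int_0^Tdt\int_0^t\ip{F(t,u(t)),G(s,u(s))}\,ds\Big|\le\ve^2\omega(\ve),
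\]
where $\ve=|\{u\ne\bu\}|$.
\end{Lemma}

\begin{proof}
All constants below are independent of $u(\cdot)$. Put $E=\{u\neq\bu\}$, $\xi=x-\bx$, $\delta f=f[t,u(t)]-f[t]$ and $X(t)=\bPhi(t)\int_0^tG(s,u(s))\,ds$. Then $\dot X=f_x[t]^\top X+\delta f$. Gronwall's inequality gives $|\xi|+|X|\le C\ve$. Moreover,
\[
\dot\xi-\dot X=f_x[t]^\top(\xi-X)+O\big(|\xi|^2+1_E|\xi|\big),
\]
so that $|\xi-X|\le C\ve^2$. Integrating $\ip{\bpsi,\dot\xi}$ by parts, we obtain
\[
J(u(\cdot))-J(\bu(\cdot))=\int_0^T\Big(H[t]+\ip{H_x[t],\xi}-H(t,\bx+\xi,u,\bpsi)\Big)\,dt .
\]
Expand the last term in $\xi$. On $E$, the second-order part contributes $O(\ve^3)$. Outside $E$, replacing it by $\frac12\ip{H_{xx}[t]\xi,\xi}$ causes an error of at most
\[
C\ve^2\int_0^T\sup_{|y|\le C\ve}\big|H_{xx}(t,\bx+y,\bu,\bpsi)-H_{xx}[t]\big|\,dt,
\]
which is $o(\ve^2)$ by dominated convergence. Replacing $\xi$ by $X$ costs $O(\ve^3)$ more. Hence, uniformly in $u(\cdot)$,
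\[
J(u(\cdot))-J(\bu(\cdot))=\int_0^T\Big(h(t,u)+\ip{H_x[t]-H_x[t,u],X}-\tfrac12\ip{H_{xx}[t]X,X}\Big)\,dt+o(\ve^2).
\]
The matrix $\bW$ is symmetric, and $\frac d{dt}\ip{\bW X,X}=-\ip{H_{xx}[t]X,X}+2\ip{\bW\delta f,X}$. Since $\ip{\bW X,X}$ vanishes at $0$ and at $T$, the last term of the integrand may be replaced by $-\ip{\bW\delta f,X}$. The lemma now follows from \eqref{FG}.
\end{proof}

\sect{An Estimate for the Quadratic Model} For a finite convex function $w$ on $\R^n$, its Moreau envelope is
\[
e(y)=\min_{x\in\R^n}\big\{w(x)+\tfrac12|x-y|^2\big\}.
\]
The minimizer $x(y)$ is unique and continuous in $y$, and $p(y)=y-x(y)$ is a subgradient of $w$ at $x(y)$, see \cite{Mo}. We write $\beta_n$ for the volume of the unit ball of $\R^n$. The exponent $n/2$ comes from the following lemma.

\begin{Lemma}\label{convex}
Let $n\ge2$ and $\lambda>0$. Let $a,b\in\R^n$ satisfy $\frac12\le|a|,|b|\le1$ and $V=-\ip{a,b}>0$. Let $w:\R^n\to[0,\infty)$ be convex with $w(0)\le\lambda^2V$, and put $g(y)=\ip{b,p(y)}-\ip{a,x(y)}$. Then
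\[
\int_{|y|\le9\lambda}\big(g(y)-\lambda V\big)^+\,dy\ge\frac3{32}\,\beta_n\lambda^{n+1}V^{n/2}.
\]
\end{Lemma}

\begin{proof}
Let $\sigma,\tau\in[3\lambda,4\lambda]$ and $|\zeta|\le\lambda\sqrt V$. The points
\[
y=\sigma b-\tau a+\zeta,\qquad y'=\tau b-\sigma a+\zeta
\]
lie in the ball of radius $9\lambda$. We claim that
\begin{equation}\label{pair}
g(y)+g(y')\ge5\lambda V.
\end{equation}
By symmetry we may suppose that $\sigma=(1+\theta)\tau$ with $\theta\in[0,1]$. Let $x,p$ correspond to $y$, and $x',p'$ to $y'$. The subgradient inequality and $w\ge0$ give
\[
\ip{x,p}\ge-w(0),\qquad\ip{x-x',p}\ge-w(x'),\qquad\ip{x',p'}\ge w(x')-w(0).
\]
Adding these with weights $1-\theta$, $\theta$ and $1$, we get
\begin{equation}\label{three}
D\equiv\ip{x,p}+\ip{x',p'}-\theta\ip{x',p}\ge-2w(0)\ge-2\lambda^2V.
\end{equation}
Put $z=x-\sigma b$, $q=p+\tau a$, $z'=x'-\tau b$ and $q'=p'+\sigma a$. Then
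\begin{align*}
\ip{z,q}&=\ip{x,p}+\tau\ip{a,x}-\sigma\ip{b,p}+\sigma\tau V,\\
\ip{z',q'}&=\ip{x',p'}+\sigma\ip{a,x'}-\tau\ip{b,p'}+\sigma\tau V,\\
\ip{z',q}&=\ip{x',p}+\tau\ip{a,x'}-\tau\ip{b,p}+\tau^2V.
\end{align*}
Since $\sigma-\theta\tau=\tau$, it follows that
\begin{equation}\label{ident}
\ip{z,q}+\ip{z',q'}-\theta\ip{z',q}=D-\tau\big(g(y)+g(y')\big)+\tau(\sigma+\tau)V.
\end{equation}
On the other hand, $z+q=z'+q'=\zeta$. Thus the left side of \eqref{ident} is at most
\[
\ip{\zeta,q}-\tfrac12|q|^2+\ip{\zeta,z'}-\tfrac12|z'|^2\le|\zeta|^2\le\lambda^2V.
\]
Together with \eqref{three}, this gives $g(y)+g(y')\ge(\sigma+\tau)V-3\lambda^2V/\tau$, and \eqref{pair} follows.

Now let $\sigma,\tau,\zeta$ be independent and uniformly distributed in their ranges. Then $y$ and $y'$ have the same law, so \eqref{pair} yields
\begin{equation}\label{mean}
\mathbb E\big(g(y)-\lambda V\big)^+\ge\tfrac32\lambda V.
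\end{equation}
The probability that $\sigma b-\tau a$ lies in a given ball of radius $\lambda\sqrt V$ is at most $16V$. This is trivial if $V>\frac18$. If $V\le\frac18$, then $\sigma b-\tau a$ is uniformly distributed on a parallelogram of area $\lambda^2(|a|^2|b|^2-V^2)^{1/2}\ge\lambda^2/5$, and the probability is at most $5\pi V$. Therefore the density of $y$ is bounded by $16V/(\beta_n\lambda^nV^{n/2})$. Inserting this bound in \eqref{mean} proves the lemma.
\end{proof}

\begin{Proposition}\label{model}
Let $n\ge2$ and $\lambda,\kappa>0$, and let $E\subseteq[0,T]$ be measurable. Let $a,b:E\to\R^n$ be measurable, with
\[
|a(t)|\le M_1,\qquad|b(t)|\le M_2,\qquad V(t)\equiv-\ip{a(t),b(t)}\ge\kappa .
\]
Suppose that for every measurable $A\subseteq E$,
\begin{equation}\label{cA}
c(A)\equiv\lambda\int_AV(t)\,dt+\int_Adt\int_{A\cap[0,t]}\ip{a(t),b(s)}\,ds\ge-\kappa\lambda^2 .
\end{equation}
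Then, with $C_n=2000\cdot9^n$,
\[
\int_EV(t)^{n/2}\,dt\le C_n(M_1M_2)^{n/2}\lambda .
\]
\end{Proposition}

\begin{proof}
Suppose first that $E\ne\emptyset$ and $\frac12\le|a|,|b|\le1$ on $E$. Then $\kappa\le1$. Write $a_A=\int_Aa\,dt$ and $b_A=\int_Ab\,dt$, and define
\[
w_t(x)=\sup\big\{-c(A)-\ip{a_A,x}\ \big|\ A\subseteq E\cap[t,T]\text{ measurable}\big\}.
\]
This function is finite and convex in $x$, and nonincreasing in $t$. The choice $A=\emptyset$ shows that $w_t\ge0$, and \eqref{cA} gives $w_t(0)\le\kappa\lambda^2$. Let $e_t$, $x_t$, $p_t$ be associated with $w_t$ as above, and put
\[
\Psi(t)=\int_{|y|\le9\lambda}e_t(y)\,dy .
\]
Then $\Psi$ is nonincreasing. Since $0\le e_t(y)\le w_t(0)+\frac12|y|^2$,
\begin{equation}\label{budget}
0\le\Psi(t)\le42\cdot9^n\beta_n\lambda^{n+2}.
\end{equation}

We estimate the rate at which $\Psi$ decreases. Let $s<t$ and $I=E\cap[s,t)$. For $A\subseteq E\cap[t,T]$ we have $c(I\cup A)=c(I)+c(A)+\ip{a_A,b_I}$. Hence
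\[
w_s(z)\ge w_t(z+b_I)-c(I)-\ip{a_I,z},\qquad\forall\,z\in\R^n.
\]
Fix $y$, write $x=x_t(y)$ and $p=p_t(y)$, and let $z=x+\zeta$. Since $p$ is a subgradient of $w_t$ at $x$,
\[
w_s(z)+\tfrac12|z-y|^2\ge e_t(y)+\ip{b_I,p}-\ip{a_I,x}-c(I)-\ip{a_I,\zeta}+\tfrac12|\zeta|^2 .
\]
Minimize over $\zeta$, and use $|a_I|\le t-s$ and $c(I)\le\lambda\int_IV\,dr+\frac12(t-s)^2$. We get
\begin{equation}\label{step}
e_s(y)-e_t(y)\ge\int_I\big(\ip{b(r),p_t(y)}-\ip{a(r),x_t(y)}-\lambda V(r)\big)\,dr-(t-s)^2 .
\end{equation}
The left side is also nonnegative.

Almost every $t\in E$ is a point of differentiability of $\Psi$ and a Lebesgue point of $1_Ea$, $1_Eb$ and $1_EV$. At such a point, divide \eqref{step} by $t-s$ and let $s\to t^-$. Fatou's lemma and Lemma \ref{convex} give
\[
-\Psi'(t)\ge\int_{|y|\le9\lambda}\big(\ip{b(t),p_t(y)}-\ip{a(t),x_t(y)}-\lambda V(t)\big)^+dy
\ge\frac3{32}\,\beta_n\lambda^{n+1}V(t)^{n/2}.
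\]
Integrating over $E$ and using \eqref{budget}, we find
\begin{equation}\label{unit}
\int_EV(t)^{n/2}\,dt\le448\cdot9^n\lambda .
\end{equation}

In the general case, $a$ and $b$ do not vanish on $E$. Split $E$ into the sets
\[
E_{ij}=\big\{2^{-i-1}M_1<|a|\le2^{-i}M_1,\quad2^{-j-1}M_2<|b|\le2^{-j}M_2\big\},\qquad i,j\ge0 .
\]
On $E_{ij}$, divide $a$ by $2^{-i}M_1$, divide $b$ by $2^{-j}M_2$, and divide $\kappa$ by the product of these two numbers. The hypotheses are preserved with the same $\lambda$. So \eqref{unit} gives
\[
\int_{E_{ij}}V(t)^{n/2}\,dt\le448\cdot9^n\big(2^{-i-j}M_1M_2\big)^{n/2}\lambda .
\]
Since $\sum_{i,j\ge0}2^{-(i+j)n/2}\le4$, the proof is complete.
\end{proof}

\sect{The Size of the Exceptional Set} We return to the control problem. Besides the maximizers of the Hamiltonian, we consider control values whose Hamiltonian gap is small compared with their violation. For $\lambda>0$, put
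\[
V_\lambda(t)=\sup\big\{V(t,v)\ \big|\ v\in U,\ h(t,v)<\lambda V(t,v)\big\}.
\]
Since $h(t,v)\le0$ for $v\in\bU(t)$, we have $V_0(t)\le V_\lambda(t)$ for every $t$. The constraint defining $V_\lambda$ is open in $v$. Hence the supremum may be taken along a fixed dense sequence $v_1,v_2,\dots$ in $U$, and $V_\lambda$ is measurable. For the same reason, no selection theorem will be needed.

\begin{Theorem}\label{weak}
Let {\rm(S1)--(S3)} hold, $n\ge2$, and let $\bu(\cdot)$ minimize $J$ over $\cU_{ad}$. Then for every $\kappa>0$ there is $\lambda_0>0$ such that
\begin{equation}\label{weakeq}
\int_{\{V_\lambda>\kappa\}}V_\lambda(t)^{n/2}\,dt\le C_nM^{n/2}\lambda,\qquad\forall\,\lambda\in(0,\lambda_0).
\end{equation}
\end{Theorem}

\begin{proof}
We may suppose $M>0$. Put $B=2C_n(M/\kappa)^{n/2}$, and choose $\lambda_0$ so that $B^2\omega(B\lambda_0)\le\kappa$. Suppose that \eqref{weakeq} fails for some $\lambda<\lambda_0$. By monotone convergence, it still fails when the supremum defining $V_\lambda$ is restricted to $v_1,\dots,v_m$, for some $m$. At each $t$, choose the first of these values attaining that supremum. We obtain a measurable set $E$ and a measurable map $u:E\to U$ with
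\[
V(t,u(t))>\kappa,\quad h(t,u(t))<\lambda V(t,u(t))\quad\text{on }E,\qquad\int_EV(t,u(t))^{n/2}\,dt>C_nM^{n/2}\lambda .
\]
By shrinking $E$, we may also suppose that the last integral is at most $2C_nM^{n/2}\lambda$. Then $|E|\le B\lambda$.

Let $a(t)=F(t,u(t))$ and $b(t)=G(t,u(t))$. For measurable $A\subseteq E$, apply Lemma \ref{expand} to the control equal to $u$ on $A$ and to $\bu$ elsewhere. Since $\bu(\cdot)$ is optimal,
\[
c(A)\ge-B^2\lambda^2\omega(B\lambda)\ge-\kappa\lambda^2 .
\]
Proposition \ref{model} now gives $\int_EV(t,u(t))^{n/2}dt\le C_nM^{n/2}\lambda$, a contradiction.
\end{proof}

The first consequence removes the Polish assumption from \cite[Theorem 4.3]{Lou}.

\begin{Corollary}\label{null}
Let {\rm(S1)--(S3)} hold and let $\bu(\cdot)$ minimize $J$ over $\cU_{ad}$. Then \eqref{point} holds for almost every $t\in[0,T]$.
\end{Corollary}

\begin{proof}
For all small $\lambda$, the set $\{V_0>\kappa\}$ is contained in $\{V_\lambda>\kappa\}$, whose measure is at most $C_n(M/\kappa)^{n/2}\lambda$. So it is null for every $\kappa>0$.
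\end{proof}

To go beyond measure zero, we need regularity in time. Let $\alpha\in(0,1]$ and assume:

(H$_\alpha$) $|\Bf(t,x,u)-\Bf(s,x,u)|\le L(1+|x|)|t-s|^\alpha$ for all $t,s,x,u$.

Then $\Bf$ and $\Bf_x$ are jointly continuous. As $\bx$ and $\bpsi$ are Lipschitz, there is $K>0$ such that
\begin{equation}\label{K}
\big|H[t,v]-H[s,v]\big|\le\tfrac12K|t-s|^\alpha,\qquad\forall\,t,s\in[0,T],\ v\in U.
\end{equation}
The number $V_0(t)$ involves the value $\bu(t)$, which can be changed at will on a null set. We therefore consider the set $\cR$ of those $t\in[0,T)$ at which $\bu(\cdot)$ is approximately continuous from the right, that is,
\[
\lim_{r\to0^+}\frac1r\big|\{s\in(t,t+r)\mid\rho(\bu(s),\bu(t))>\ve\}\big|=0,\qquad\forall\,\ve>0.
\]
Almost every time belongs to $\cR$. If $\bu(\cdot)$ is right-continuous, then so do all its switching times. Put
\[
\cT_\kappa=\{t\in\cR\mid V_0(t)>\kappa\}.
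\]
We define $\cH^s$ by the sums $\sum(\operatorname{diam})^s$, so that $\cH^0$ is counting measure. Since we do not assume that $V_0$ is $\cH^{1-\alpha}$-measurable, the integral in \eqref{intro} is understood as the left side of \eqref{main} below.

\begin{Theorem}\label{holder}
Let {\rm(S1)--(S3)} and {\rm(H$_\alpha$)} hold, $n\ge2$, and let $\bu(\cdot)$ minimize $J$ over $\cU_{ad}$. Then
\begin{equation}\label{main}
\Big(1+\frac n2\Big)\int_0^\infty\kappa^{n/2}\,\cH^{1-\alpha}(\cT_\kappa)\,d\kappa\le8C_nKM^{n/2}.
\end{equation}
In particular, the set of $t\in\cR$ at which \eqref{point} fails has Hausdorff dimension at most $1-\alpha$. If $\alpha=1$, this set is at most countable and
\[
\sum_{t\in\cR}V_0(t)^{1+n/2}\le8C_nKM^{n/2}.
\]
\end{Theorem}

\begin{proof}
We first show that for each $\kappa>0$,
\begin{equation}\label{level}
\kappa\,\cH^{1-\alpha}(\cT_\kappa)\le4K\liminf_{\lambda\to0^+}\frac{|\{V_\lambda>\kappa\}|}\lambda .
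\end{equation}
For $t\in\cT_\kappa$, choose $v_t\in\bU(t)$ with $V(t,v_t)>\kappa$. Since $H[t,\bu(s)]\le H[t,v_t]$, we get from \eqref{K} that
\begin{equation}\label{gap}
h(s,v_t)\le K|s-t|^\alpha,\qquad\forall\,s\in[0,T].
\end{equation}
Moreover, $V(s,v_t)$ is a continuous function of $(s,\bu(s))$, and $t\in\cR$. So there is $r_t\in(0,T-t)$ such that, for every $r<r_t$, we have $V(s,v_t)>\kappa$ on at least half of the interval $(t,t+r)$. Let $\cT^j=\{t\in\cT_\kappa\mid r_t>1/j\}$.

Let $\lambda$ be so small that $r\equiv(\lambda\kappa/K)^{1/\alpha}<1/j$. If $t\in\cT^j$, $s\in(t,t+r)$ and $V(s,v_t)>\kappa$, then \eqref{gap} gives $h(s,v_t)\le\lambda\kappa<\lambda V(s,v_t)$. Thus $V_\lambda>\kappa$ on at least half of $(t,t+r)$.

Take a maximal subset of $\cT^j$ with mutual distances at least $r$, and let $m$ be its cardinality. The corresponding intervals $(t,t+r)$ are disjoint, so $mr\le2|\{V_\lambda>\kappa\}|$. The intervals $(t-r,t+r)$ cover $\cT^j$, and
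\[
m(2r)^{1-\alpha}\le\frac{2mr}{r^\alpha}\le\frac{4K}{\lambda\kappa}\,|\{V_\lambda>\kappa\}| .
\]
Letting $\lambda\to0^+$ proves \eqref{level} with $\cT^j$ in place of $\cT_\kappa$. Hausdorff outer measure is Borel regular, hence continuous along increasing sequences of arbitrary sets. Letting $j\to\infty$, we obtain \eqref{level}.

Now fix $\kappa_0>0$. By Theorem \ref{weak}, for all small $\lambda$,
\[
\frac n2\int_{\kappa_0}^\infty\kappa^{n/2-1}\frac{|\{V_\lambda>\kappa\}|}\lambda\,d\kappa
\le\frac1\lambda\int_{\{V_\lambda>\kappa_0\}}V_\lambda^{n/2}\,dt\le C_nM^{n/2}.
\]
Fatou's lemma and \eqref{level} give
\[
\int_{\kappa_0}^\infty\kappa^{n/2}\,\cH^{1-\alpha}(\cT_\kappa)\,d\kappa\le\frac8n\,C_nKM^{n/2}.
\]
Let $\kappa_0\to0^+$ and use $1+n/2\le n$ to get \eqref{main}. Since $\cT_\kappa$ decreases with $\kappa$, every $\cT_\kappa$ has finite $\cH^{1-\alpha}$ measure. The remaining assertions follow.
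\end{proof}

\sect{Sharpness} We now prove a converse of Theorem \ref{holder}. Two constructions are needed. The first supplies the exceptional times.

\begin{Lemma}\label{cantor}
Let $\alpha\in(0,1]$. There is $B_\alpha>0$ such that every open subinterval of $(0,1)$ contains a compact set $S$ with $\cH^{1-\alpha}(S)=1$ and
\begin{equation}\label{tube}
\big|\{t\in[0,1]\mid\dist(t,S)^\alpha\le y\}\big|\le B_\alpha y,\qquad\forall\,y>0.
\end{equation}
\end{Lemma}

\begin{proof}
If $\alpha=1$, take a single point and $B_1=2$. Otherwise put $\gamma=2^{-1/(1-\alpha)}$ and $B_\alpha=3\gamma^{-\alpha}$. Let $Z\subset[0,1]$ be the symmetric Cantor set whose $j$th stage consists of $2^j$ intervals of length $\gamma^j$. It is classical that $\cH^{1-\alpha}(Z)=1$, see \cite[Section 4.10]{Ma}. For $\gamma^{j+1}<r\le\gamma^j$, the $r$-neighborhood of $Z$ has measure at most $3\cdot2^j\gamma^j=3\gamma^{j\alpha}\le B_\alpha r^\alpha$.

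Let $S$ consist of $m$ translates of $lZ$ placed end to end, where $ml^{1-\alpha}=1$. Then $\cH^{1-\alpha}(S)=1$. The diameter of $S$ is $ml=l^\alpha$, so $S$ fits in the given interval when $m$ is large. For $r\le l$, the $r$-neighborhood of $S$ has measure at most $mlB_\alpha(r/l)^\alpha=B_\alpha r^\alpha$. For $l<r\le1$, it has measure at most $l^\alpha+2r\le3r^\alpha$. Finally, \eqref{tube} is trivial for $y>1$.
\end{proof}

The second construction supplies the vectors $F$ and $G$. It uses $\sqrt\kappa$-separated subsets of spheres, a device familiar from the metric entropy of convex sets \cite{Du}.

\begin{Lemma}\label{vectors}
Let $n\ge2$, $1\ge\kappa_1\ge\kappa_2\ge\dots>0$ and $\sum_i\kappa_i^{1+n/2}<\infty$. There are bounded sequences $a_i,b_i\in\R^n$ and a partition of the positive integers into finite groups such that:

{\rm(i)} $\ip{a_i,b_j}=-\kappa_i$ whenever $i$ and $j$ lie in the same group;

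{\rm(ii)} $\ip{a_i,b_j}\ge0$ whenever $j<i$ lie in different groups;

{\rm(iii)} $\#\Gamma\cdot\max_{i\in\Gamma}\kappa_i\le1$ for each group $\Gamma$.
\end{Lemma}

\begin{proof}
For $k\ge0$, say that $i$ has level $k$ if $4^{-k-1}<\kappa_i\le4^{-k}$. Let $N_k$ be the number of such indices, so that $\sum_kN_k4^{-k}2^{-kn}<\infty$. Divide them, in order, into $m_k=\lceil4^{-k}N_k\rceil$ groups of at most $4^k$ indices. Then (iii) holds.

Let $\Theta_k$ be a maximal $2^{-k}$-separated subset of the unit sphere of $\R^{n-1}$. We have $\#\Theta_k\ge c\,2^{k(n-2)}$, where $c>0$ depends only on $n$. Divide the groups of level $k$, in order, into $l_k=\lceil m_k/\#\Theta_k\rceil$ layers of at most $\#\Theta_k$ groups. Within a layer, assign distinct directions $\theta\in\Theta_k$ to the groups. Assign radii to the layers in order, starting from the value $2$ and adding $4^{-k}$ on entering each layer of level $k$. The radii are bounded, because
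\[
\sum_k4^{-k}l_k\le\sum_k4^{-k}+\frac1c\sum_k\big(1+4^{-k}N_k\big)2^{-kn}<\infty .
\]

Let $\theta_i$ and $r_i$ be the direction and the radius attached to the index $i$, and put
\[
a_i=(r_i-\kappa_i,\,-\theta_i),\qquad b_i=(1,\,r_i\theta_i).
\]
Then $\ip{a_i,b_j}=r_i-\kappa_i-r_j\ip{\theta_i,\theta_j}$, which gives (i). To prove (ii), let $i$ have level $k$. If $j$ lies in an earlier layer, then $r_j\le r_i-4^{-k}\le r_i-\kappa_i$, so $\ip{a_i,b_j}\ge0$. If $j$ lies in another group of the same layer, then
\[
\ip{a_i,b_j}=\tfrac12r_i|\theta_i-\theta_j|^2-\kappa_i\ge4^{-k}-\kappa_i\ge0 .\qedhere
\]
\end{proof}

\begin{Theorem}\label{sharp}
Let $n\ge2$ and $\alpha\in(0,1]$, and let $\kappa_1,\kappa_2,\dots$ be positive numbers with $\sum_i\kappa_i^{1+n/2}<\infty$. There is a problem \eqref{sys} in $\R^n$, with $T=1$ and $U=\{0,1,2,\dots\}$, which satisfies {\rm(S1)--(S3)} and {\rm(H$_\alpha$)} and has the following properties.

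{\rm(i)} The constant control $\bu\equiv0$ is the unique minimizer, up to null sets.

{\rm(ii)} There are disjoint compact sets $S_i\subset(0,1)$, with $\cH^{1-\alpha}(S_i)=1$, such that $V_0=\kappa_i$ on $S_i$ and $V_0=0$ outside $\bigcup_iS_i$. For $\alpha=1$, each $S_i$ is a single point.
\end{Theorem}

\begin{proof}
Multiplying $f^0$ by a positive constant multiplies $V_0$ by the same constant. So, after reordering, we may suppose $1\ge\kappa_1\ge\kappa_2\ge\cdots$. Take $a_i$, $b_i$ and the groups from Lemma \ref{vectors}. Take $S_i\subset(1-2^{-i},1-2^{-i-1})$ from Lemma \ref{cantor}. Put
\[
d_i(t)=\dist(t,S_i),\qquad M=\sup_i|a_i|\cdot\sup_i|b_i|,\qquad\Lambda=B_\alpha+4M+1 .
\]
Define $x_0=0$, $\Bf(t,x,0)=0$ and
\[
f(t,x,i)=b_i,\qquad f^0(t,x,i)=\Lambda\,d_i(t)^\alpha+\ip{a_i,x},\qquad i\ge1.
\]
Assumptions (S1)--(S3) and (H$_\alpha$) hold. Along $\bu\equiv0$ we have $\bx=\bpsi=0$, $\bW=0$ and $\bPhi=I$. Hence
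\[
h(t,i)=\Lambda d_i(t)^\alpha,\qquad F(t,i)=a_i,\qquad G(t,i)=b_i,\qquad\bU(t)=\{0\}\cup\{i\mid t\in S_i\}.
\]
Since $\ip{a_i,b_i}=-\kappa_i$, this proves (ii).

To prove (i), let $u(\cdot)\in\cU_{ad}$ and $E=\{u\ne0\}$, and put $d(t)=d_{u(t)}(t)$ for $t\in E$. Then
\begin{equation}\label{J}
J(u(\cdot))=\Lambda\int_Ed(t)^\alpha\,dt+\iint_{s<t,\ s,t\in E}\ip{a_{u(t)},b_{u(s)}}\,ds\,dt .
\end{equation}
By Lemma \ref{vectors}(ii), the last integrand can be negative in only two cases.

In the first case, $u(s)$ and $u(t)$ lie in the same group $\Gamma$. Let $E_\Gamma=\{u\in\Gamma\}$. By Lemma \ref{vectors}(i) and (iii), these pairs contribute at least $-|E_\Gamma|^2/(2\,\#\Gamma)$. By \eqref{tube}, the part of $E_\Gamma$ where $d^\alpha\le y$ has measure at most $\#\Gamma\,B_\alpha y$. Therefore
\[
\int_{E_\Gamma}d(t)^\alpha\,dt\ge\int_0^\infty\big(|E_\Gamma|-\#\Gamma\,B_\alpha y\big)^+dy=\frac{|E_\Gamma|^2}{2\,\#\Gamma\,B_\alpha}.
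\]
Summing over $\Gamma$, we see that the first case contributes at least $-B_\alpha\int_Ed^\alpha\,dt$.

In the second case, $s<t$, $u(s)>u(t)$, and the two values lie in different groups. We bound these inversions by the total displacement, as Diaconis and Graham \cite{DG} did for permutations. The set $S_{u(t)}$ lies to the left of $S_{u(s)}$, so
\[
0<t-s\le d(s)+d(t)\le2\max\{d(s),d(t)\}.
\]
Thus these pairs form a set of area at most $4\int_Ed\,dt\le4\int_Ed^\alpha\,dt$. They contribute at least $-4M\int_Ed^\alpha\,dt$.

By \eqref{J} and the choice of $\Lambda$, we get $J(u(\cdot))\ge\int_Ed^\alpha\,dt$. The sets $S_i$ are null, so this is positive unless $|E|=0$. Since $J(\bu(\cdot))=0$, the proof is complete.
\end{proof}

In this example $\cR=[0,1)$, the exceptional set has dimension $1-\alpha$, and $\int V_0^q\,d\cH^{1-\alpha}=\sum_i\kappa_i^q$ for every $q>0$. With the choice
\[
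\kappa_i=\big(i\log^2(i+1)\big)^{-2/(n+2)},
\]
the integral diverges for every $q<1+n/2$. So neither exponent in \eqref{intro} can be lowered. For $\alpha=1$, Theorems \ref{holder} and \ref{sharp} together give the characterization stated in (c) of the introduction.

Theorem \ref{weak} is sharp as well. Let $\alpha=1$ and $S_i=\{t_i\}$. Then $V_\lambda(t)\ge\kappa_i$ whenever $|t-t_i|<\lambda\kappa_i/\Lambda$. Hence, for $0<q<n/2$,
\[
\liminf_{\lambda\to0^+}\frac1\lambda\int_{\{V_\lambda>\kappa\}}V_\lambda(t)^q\,dt\ge\frac2\Lambda\sum_{\kappa_i>\kappa}\kappa_i^{1+q}.
\]
For the above sequence, the right side tends to infinity as $\kappa\to0^+$.

\begin{Remark}
The control domain in the example can be made compact, with the same function $V_0$ and with $\bu\equiv0$ still optimal. Identify $i\ge1$ with $(d_i^\alpha,a_i,b_i)\in C[0,1]\times\R^{2n}$ and $0$ with the origin, and pass to the closure. It is compact because $d_i(t)\to1-t$ uniformly. The added points satisfy $\ip{a,b}=0$, so $V_0$ does not change. Every new control is a uniform limit of old ones, so its cost is nonnegative.
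\end{Remark}

\begin{Remark}
Theorem \ref{holder} applies to autonomous problems, with $\alpha=1$. The running cost in Theorem \ref{sharp}, however, is not differentiable in $t$. We do not claim that the exponent $1+n/2$ remains optimal for smoother classes of data.
\end{Remark}

Finally, we show that continuity in time, without a prescribed modulus, gives no dimension bound.

\begin{Example}\label{cont}
Let $Z\subset[0,1]$ be a nonempty compact null set, and put
\[
\varphi(r)=\big|\{t\in[0,1]\mid\dist(t,Z)\le r\}\big|,\qquad k(t)=\varphi(\dist(t,Z)).
\]
The level sets of $\dist(\cdot,Z)$ are null, so $\varphi$ and $k$ are continuous. The function $k$ vanishes exactly on $Z$, and $|\{k\le y\}|\le y$ for all $y>0$. Take
\[
T=1,\qquad U=\{0,1\},\qquad\dot x=u,\quad x(0)=0,\qquad f^0(t,x,u)=u\,(k(t)-x).
\]
For the indicator of a measurable set $A$,
\[
J(1_A)=\int_Ak(t)\,dt-\tfrac12|A|^2\ge\int_0^\infty(|A|-y)^+dy-\tfrac12|A|^2=0 .
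\]
Thus $\bu\equiv0$ is optimal. Here $h(t,1)=k(t)$, $F(t,1)=-1$ and $G(t,1)=1$. Consequently $V_0=1$ on $Z$ and $V_0=0$ elsewhere.
\end{Example}

\end{document}
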